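# SHARP RATES FOR THE CONDITIONAL DENSITY OF DEPENDENT FUNCTIONAL DATA UNDER COVARIATE-DEPENDENT CENSORSHIP, WITH A THRESHOLD FOR GAUSSIAN CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the uniform estimation, on a compact time interval, of the density of a right-censored lifetime given a fixed value of a functional covariate. Each lifetime depends on the past only through its covariate. Censoring is conditionally independent, with survival function bounded below, and may depend on the covariate and on the past. No mixing is assumed, and the conditional survival function of the lifetime may vanish. Under Hölder conditions at the target curve and a lower bound on the conditional small ball probabilities, we find the minimax almost complete rate up to constants, whatever the small ball function. We then consider designs comparable to a known Gaussian law with eigenvalues of order $j^{-2p}$, and densities that are Hölder everywhere, of order $\alpha\le1$ in the curve and $\beta$ in time. At almost every curve, when no regularity is imposed on the censoring, the minimax rate is $(\log n)^{-\alpha\min\{p-1/2,\,(p+1/2)\beta/(\beta+1)\}}$. The rate known for independent censoring thus survives exactly when $\beta\ge p-1/2$. The smoothness exponents are known throughout, and the lower bounds require distinct covariates and a large enough Hölder constant.

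*AMS Subject Classification:* 62G07, 62G20, 62N02, 62R10.

*Key words and phrases:* Ergodic data, functional covariate, censored data, conditional density, conditional mode, minimax rate, Gaussian measure.

## 1. Introduction and Motivations

Let $(X_i,Y_i)_{i\ge1}$ be a possibly dependent sequence, for instance a stationary ergodic one. The covariate $X_i$ belongs to a separable semi-metric space $(\mathcal F,d)$ and the response $Y_i\ge0$ is a lifetime. We write $f^z$ for the density of $Y_i$ given $X_i=z$, and $S^z(t)=\int_t^\infty f^z$. Each lifetime is subject to a censoring time $C_i\in[0,\infty]$, so the sample consists of
$$X_i,\qquad T_i=\min(Y_i,C_i),\qquad \delta_i=\mathbf 1_{\{Y_i\le C_i\}},\qquad 1\le i\le n .$$
For a fixed curve $x$, we wish to estimate $f^x$ uniformly on $[0,\tau]$. Our aim is to find the best possible accuracy when $C_i$ may depend on $X_i$ and on the past.

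Kernel methods for functional covariates are presented by Ferraty and Vieu [10]. Their rates are governed by the small ball probability $\phi_x(h)=\mathbb P(d(X_1,x)<h)$, and lower bounds of this type were given by Mas [12]. Demongeot et al. [9] studied a local linear estimator of the conditional density. Laïb and Louani [11] developed a martingale approach to ergodic functional data, which Ayad et al. [2] applied to the conditional density.

Censored responses were treated by Brunel et al. [5] for a real covariate and by Benkhaled and Madani [3] for a functional one. Our starting point is Theorem 1 of Rouane et al. [15], for ergodic data. There the $C_i$ are i.i.d. and independent of all the other variables, and the density is Hölder at $x$, of order $\alpha$ in the curve and $\beta$ in time. With bandwidths $h$ and $b$, the uniform error of their local linear estimator is
$$O(h^\alpha)+O(b^\beta)+O\left(\sqrt{\frac{\log n}{nb\,\phi_x(h)}}\right)\quad\text{almost completely (a.co.)},\tag{1}$$
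up to a factor at least one in the last term.

Censoring that depends on the covariate is classically handled by the estimator of Beran [4]. See Dabrowska [7], Van Keilegom and Veraverbeke [18] and, for recent work on the conditional hazard, Musta and Patilea [13]. These results concern independent data, on time intervals where the conditional probability of being at risk stays away from zero. The bound (1) needs no such condition on $S^x$. We shall see that the rate can change when neither this condition nor independent censoring is available.

We obtain three results. In each of them the lifetime depends on the past only through its covariate, and the censoring is conditionally independent, with survival function bounded below.

- Let the censoring law be Hölder at $x$ of order $\gamma\ge0$, where $\gamma=0$ is no restriction. Under a lower bound on the conditional small ball probabilities, Theorem 1 gives (1) for a smoothed Beran estimator as soon as $\gamma\ge\alpha/(\beta+1)$.
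- Under the same hypotheses, Theorem 2 gives the minimax a.co. rate, up to constants, for all $\alpha,\beta,\gamma$ and $\phi_x$.
- Theorem 3 concerns designs comparable to a known Gaussian law with polynomially decaying eigenvalues, densities that are Hölder at every curve with $\alpha\le1$, and $\gamma=0$. The minimax rate then involves two lengths: the small ball radius $h_n$ and the smaller length $h_n/\log n$. For Brownian motion in $L^2[0,1]$, the best rate allowed by (1) remains attainable if and only if $\beta\ge1/2$.

The lower bounds assume distinct covariates and a large enough Hölder constant. Our estimators differ from that of [15], and they use the smoothness exponents.

Several tools are borrowed. Rates stated through observed counts appear in Delattre and Gaïffas [8]. Selection by pairwise tests follows Yatracos [19]. Hermite approximation of Lipschitz maps under a Gaussian measure is studied by Adcock et al. [1]. Our lower bounds combine the non-identifiability of dependent censoring (Tsiatis [16]), mixtures over shared random signs (Robins et al. [14]) and the random ball partition of Charikar et al. [6].

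The estimators are built in Section 2. Section 3 contains the hypotheses, the main results and an application to the conditional mode. The lemmas are proved in the Appendix.

## 2. Construction of the Estimators

Fix $\alpha,\beta,\tau>0$, $\gamma\ge0$, $L\ge1$ and a lower bound $\omega\in(0,1)$ for the censoring survival function. Put
$$\theta=\frac{\beta}{\beta+1},\qquad I=[0,\tau+1].$$
The margin $1$ is only a choice of time unit. Let $J$ be a Lipschitz function on $\mathbb R$ that vanishes outside $[0,1]$, with $\int J=1$ and $\int t^jJ(t)dt=0$ for the integers $1\le j<\beta$.

### 2.1. A local product-limit estimator

For $h\in(0,1]$, let $N=N(h)$ be the number of $X_i$ in the open ball $B(x,h)$. Let $\langle\cdot\rangle$ denote the average over the corresponding indices, taken to be zero if $N=0$. Define
$$\widehat Q(A)=\langle\delta_i\mathbf 1_{\{T_i\in A\}}\rangle,\qquad \widehat H(t)=\langle\mathbf 1_{\{T_i\ge t\}}\rangle,\qquad \widehat S(t)=\prod_{r<t}\Big(1-\frac{\widehat Q(\{r\})}{\widehat H(r)}\Big),$$
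where the product runs over the atoms of $\widehat Q$. Let $\widehat w=\min(\widehat S/\widehat H,1/\omega)$, with $\widehat w=1/\omega$ where $\widehat H=0$. Since $\widehat H(t+)\le\widehat H(t)-\widehat Q(\{t\})$, the function $\widehat w$ is nondecreasing. For $b\in(0,1/2]$, set
$$\widehat f_{h,b}(y)=\frac1b\int J\Big(\frac{t-y}b\Big)\widehat w(t)\,\widehat Q(dt).$$

To choose the bandwidths, put $u(h)=\min(1,\log n/N(h))$ and $v=u(h)/b$. For $a\ge0$, let
$$\Delta(a,h)=\min\{a,\ h^{\gamma+\alpha\theta},\ h^{\gamma+\alpha}a^{-1/\beta}\},$$
$$E(a;h,b)=h^\alpha+b^\beta+v+\sqrt{av}+\Delta(a,h).$$
Let $\widehat a=\widehat Q([y,y+b])/b$ and $\mathcal D_n=\{2^{-j}:0\le j\le n\}$. At each $y$, we define $\widehat f(y)$ as $\widehat f_{h,b}(y)$ for the first pair $(h,b)\in\mathcal D_n^2$, $b\le1/2$, that minimizes $E(\widehat a;h,b)$.

### 2.2. An estimator for Gaussian curves

Here $\mathcal F$ is a Hilbert space. It carries a known nondegenerate centered Gaussian law $\mu$ with covariance eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, where $\sigma_j\asymp j^{-p}$ and $p>1/2$. For an integer $m\ge1$, put
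$$K(z)=\exp\Big(-\frac{\|z-x\|^2}{2\sigma_m^2}\Big),\qquad Z_m=\int K\,d\mu,\qquad d\nu=\frac{K\,d\mu}{Z_m},\qquad \varepsilon_m=m^{-\alpha(p+1/2)}.$$
Lemma 5 below supplies a finite grid $\mathcal T\subset I$ and candidates $g_1,\dots,g_M$. Each candidate is a function $g_k^z(t)\in[0,L]$ on $\mathcal F\times I$ with $\int_Ig_k^z\le1$.

Omitting $z$, write $S_k(t)=1-\int_0^tg_k$. For $k,l\le M$ and $t\in\mathcal T$, let $U=S_k+S_l$ and
$$\psi(r)=\operatorname{sign}\big(S_kg_l-g_kS_l\big)(r)\,\frac{U(t)}{U(r)^2},\qquad 0\le r\le t,$$
with $\psi=0$ if $U(t)=0$. The test of $g_k$ against $g_l$ is
$$\Psi_{klt}(z,T,\delta)=\delta\,\mathbf 1_{\{T\le t\}}\psi(T)S_k(T)-\int_0^{\min(T,t)}\psi g_k .$$
Let $\widehat k$ minimize $\max_{l,t}\sum_{i\le n}K(X_i)\Psi_{klt}(X_i,T_i,\delta_i)$ over $k$. Our second estimator is
$$\widetilde f(y)=\frac1b\int J\Big(\frac{t-y}b\Big)\int g_{\widehat k}^z(t)\,\nu(dz)\,dt,\qquad b=\tfrac12\varepsilon_m^{1/(\beta+1)}.\tag{2}$$

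## 3. Asymptotic Theory

### 3.1. Pointwise almost complete convergence

Let $\mathfrak F_i$ be generated by $(X_j,Y_j,C_j)_{j\le i}$, let $\mathcal G_{i-1}=\mathfrak F_{i-1}\vee\sigma(X_i)$, and put $\bar G_i(t)=\mathbb P(C_i\ge t\mid\mathcal G_{i-1})$. A function belongs to $\mathcal H(\beta,L)$ if, on $I$, its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$ and the last one is Hölder of order $\beta-\lceil\beta\rceil+1$ with constant $L$.

We write $\|\cdot\|_\tau$ for the supremum norm on $[0,\tau]$ and take $n\ge4$. The letters $C,c$ denote positive constants that depend only on $\tau$, $J$ and the parameters in the hypotheses.

**(H.1)** Given $\mathcal G_{i-1}$, the variables $Y_i$ and $C_i$ are independent and $Y_i$ has density $f^{X_i}$.

**(H.2)** $f^x\in\mathcal H(\beta,L)$, and $\sup_I|f^z-f^x|\le L\,d(x,z)^\alpha$ for $z\in B(x,1)$.

**(H.3)** (i) $\bar G_i(\tau+1)\ge\omega$ almost surely.

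(ii) For some deterministic $\bar G$, $\sup_I|\bar G_i-\bar G|\le L\,d(x,X_i)^\gamma$ almost surely on $\{X_i\in B(x,1)\}$, with $0^0=1$.

**(H.4)** For some $c_0\in(0,1]$ and all $h\in(0,1]$, almost surely,
$$\sum_{i\le n}\mathbb P(X_i\in B(x,h)\mid\mathfrak F_{i-1})\ge c_0\,n\phi_x(h).$$

**Remarks on the hypotheses**

Hypothesis (H.1) expresses, for conditional laws, the martingale condition (H.4)(iii) of [15]. For $\beta\le1$, (H.2) is their Hölder condition, imposed on $I$. Their independent censoring satisfies (H.3) for every $\gamma$, while for $\gamma=0$ part (ii) is void.

Their hypothesis (H.1) implies our (H.4) with $c_0=1$. Indeed, by stationarity, the essential supremum of $\mathbb P(X_i\in B(x,h)\mid\mathfrak F_{i-1})$ is nondecreasing in $i$. Their hypothesis bounds its Cesàro limit by $\phi_x(h)$, which is the mean of this conditional probability. So the conditional probability equals $\phi_x(h)$.

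**Theorem 1.** *Assume* (H.1)–(H.3) *and fix $h\in(0,1]$. With probability at least $1-Cn^{-7}$, for all $y\in[0,\tau]$ and $b\in(0,1/2]$,*
$$|\widehat f_{h,b}(y)-f^x(y)|\le C\,E(a;h,b),\qquad a=\max_{[y,y+b]}f^x.\tag{3}$$
*If* (H.4) *also holds and the deterministic sequences $h,b$ satisfy $\log n=O(nb\,\phi_x(h))$, then*
$$\|\widehat f_{h,b}-f^x\|_\tau=O\big(h^{\min(\alpha,\gamma+\alpha\theta)}\big)+O(b^\beta)+O\left(\sqrt{\frac{\log n}{nb\,\phi_x(h)}}\right),\quad a.co.$$
*In particular, the bound* (1) *holds whenever $\gamma\ge\alpha/(\beta+1)$.*

***Proof of Theorem 1.*** Write $\varepsilon=h^\alpha$, $\eta=h^\gamma$, $u=u(h)$, $W=[y,y+b]$ and $J_b(t)=b^{-1}J((t-y)/b)$. If $u=1$, then (3) follows from $|\widehat f_{h,b}|\le C/b$. So suppose $u=\log n/N<1$, and introduce
$$\bar f=\langle f^{X_i}\rangle,\quad \bar S=\langle S^{X_i}\rangle,\quad \Gamma=\langle\bar G_i\rangle,\quad q=\langle f^{X_i}\bar G_i\rangle,\quad H=\langle S^{X_i}\bar G_i\rangle,\quad Q(A)=\int_Aq.$$
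We use the decomposition
$$\begin{aligned}\widehat f_{h,b}(y)-f^x(y)={}&\int J_b\widehat w\,d(\widehat Q-Q)+\int J_b\widehat w\,(q-\Gamma f^x)\\&+\int J_b(\widehat w\Gamma-1)f^x+\Big(\int J_bf^x-f^x(y)\Big)\end{aligned}\tag{4}$$
and three lemmas, proved in the Appendix.

**Lemma 1.** *Under* (H.1) *and* (H.2)*, there is an event $\Omega_h$ of probability at least $1-Cn^{-7}$ on which the uncensored $T_i$ are distinct and the following hold.*

(i) *If $u<1$, then for all intervals $A\subset I$,*
$$|\widehat Q(A)-Q(A)|\le C\Big(\sqrt{u\min(Q(A),\widehat Q(A))}+u\Big).$$

(ii) *If $u<1$, then $|\widehat H-H|\le C(\sqrt{uH}+u)$ on $I\setminus\mathcal Z$, where the random set $\mathcal Z$ has Lebesgue measure at most $1/n$.*

(iii) *If* (H.4) *holds, then $u\le C\log n/(n\phi_x(h))$.*

**Lemma 2.** *Under* (H.1)–(H.3)*, on $\Omega_h\cap\{u<1\}$, for $t\in I\setminus\mathcal Z$ with $\bar S(t)>0$,*
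$$|\widehat w(t)\Gamma(t)-1|\le C\sqrt{u/\bar S(t)}+C\eta\log\big(1+\varepsilon/\bar S(t)\big).$$

**Lemma 3.** *Assume* (H.1)–(H.3) *and put $e=\varepsilon+b^\beta+v$.*

(i) *If $N\ge1$, then $a\le C(b^\beta+\varepsilon+\bar S(y+b)^\theta)$.*

(ii) *On $\Omega_h$, $a\le C(\widehat a+e)$ and $\widehat a\le C(a+e)$.*

The function $J_b\widehat w$ vanishes outside $W$ and has total variation at most $C/b$. Hence the first term of (4) is bounded by $(C/b)\sup|\widehat Q(A)-Q(A)|$, the supremum being over intervals $A\subset W$. Since $Q(W)\le b(a+L\varepsilon)$, Lemma 1 bounds this by $C(\sqrt{av}+\varepsilon+v)$. The second term is bounded by $C\varepsilon$, by (H.2), and the fourth by $Cb^\beta$, by Taylor's formula.

The third term is always bounded by $Ca$. This suffices if $a\le A_0(b^\beta+\varepsilon)$, where $A_0\ge1$ is a large constant. Otherwise $a\ge b^\beta$, and Lemma 3(i) gives $\bar S\ge ca^{1/\theta}$ on $W$. The set $\mathcal Z$ contributes at most $C/(nb)\le Cv$. By Lemma 2 and the inequality $\log(1+t)\le\min(t,t^\theta/\theta)$, the rest contributes at most
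$$C\sqrt{au\,a^{-1/\beta}}+C\eta\min(\varepsilon a^{-1/\beta},\varepsilon^\theta).$$
Together with the bound $Ca$, this shows that the third term is bounded by $C(v+\sqrt{av}+\Delta(a,h))$. This proves (3). The second assertion follows from Lemma 1(iii), $a\le L$ and $\Delta\le h^{\gamma+\alpha\theta}$. □

#### 3.1.1. Application to conditional mode

Let $\widehat\Theta$ maximize $\widehat f_{h,b}$ on $[0,\tau]$. The rate in Theorem 2 of [15] holds for $\widehat\Theta$ with no regularity of the censoring.

**Corollary 1.** *Assume* (H.1), (H.2), (H.3)(i) *and* (H.4)*. Suppose that $f^x(\Theta)-f^x(y)\ge c|y-\Theta|^2$ on $[0,\tau]$ for some $\Theta\in[0,\tau]$. If $h,b\to0$ and $\log n=o(nb\,\phi_x(h))$, then*
$$|\widehat\Theta-\Theta|=O(h^{\alpha/2})+O(b^{\beta/2})+O\left(\Big(\frac{\log n}{nb\,\phi_x(h)}\Big)^{1/4}\right),\quad a.co.$$

***Proof.*** Apply Theorem 1 with $\gamma=0$. On $\Omega_h$ and for large $n$, uniform convergence gives $f^x(\widehat\Theta)\ge f^x(\Theta)/2>0$. Hence $\Delta(a,h)\le Ch^\alpha$ at both $y=\Theta$ and $y=\widehat\Theta$. Finally, $c|\widehat\Theta-\Theta|^2$ is at most the sum of the errors (3) at these two points. □

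### 3.2. The optimal rate for general small ball probabilities

For a nondecreasing function $V:(0,1]\to[0,n]$, define
$$R_n(V)=\sup_{0<h\le1}\ \sup_{h^{\alpha\theta}\le a\le1}\ \min\left\{\max\big(h^\alpha,h^{\alpha+\gamma}a^{-1/\beta}\big),\ \Big(\frac{a\log n}{V(h)}\Big)^{\beta/(2\beta+1)}\right\},$$
with $1/0=\infty$, and put $\rho_n=R_n(n\phi_x)$. Here $a$ stands for the height of the density. A small height lowers the variance but raises the bias due to censoring.

We call $r_n$ the *minimax a.co. rate* over a class if two conditions hold. For some estimator, $\sum_n\sup\mathbb P(\text{error}>Cr_n)<\infty$. For every estimator, $\sum_n\sup\mathbb P(\text{error}\ge cr_n)=\infty$. The suprema are over the class.

The lower bounds use only *simple models*. In these, given all the covariates, the pairs $(Y_i,C_i)$ are independent, and their components are independent with density $f^{X_i}$ and survival function $\bar G^{X_i}$, for a fixed family $(f^z,\bar G^z)$. Simple models satisfy (H.1).

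**Theorem 2.** (i) *Under* (H.1)–(H.3)*, with probability at least $1-Cn^{-6}$,*
$$\|\widehat f-f^x\|_\tau\le CR_n(N).$$
*If* (H.4) *also holds, the same is true with $\rho_n$ in place of $R_n(N)$.*

(ii) *Fix any law of $(X_i)$ under which the $X_i$ are identically distributed and $d(X_i,X_j)>0$ almost surely for $i\ne j$. There is $L_0=L_0(\beta,\tau)$ such that, for $L\ge L_0$, every estimator $\check f$ satisfies*
$$\sup\mathbb P\big(\|\check f-f^x\|_\tau\ge c\rho_n\big)\ge\tfrac15n^{-1/2},$$
*where the supremum is over the simple models satisfying* (H.2) *and* (H.3).

*Thus, for such covariates satisfying* (H.4)*, $\rho_n$ is the minimax a.co. rate.*

**Remark 1.** The first bound in (i) needs no assumption on the covariate process. For any stationary ergodic process with $\phi_x>0$, the ergodic theorem gives $N(h)/n\to\phi_x(h)$ for each $h$, and hence $R_n(N)\to0$ almost surely.

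**Remark 2.** If $-\log\phi_x(h)\asymp h^{-D}$ as $h\to0$, then
$$\rho_n\asymp(\log n)^{-\min(\alpha,\gamma+\alpha\theta)/D}.\tag{5}$$
Indeed, the second entry of the minimum is $O(n^{-c})$ for $h\ge C(\log n)^{-1/D}$, and it exceeds one at $h=c(\log n)^{-1/D}$, $a=h^{\alpha\theta}$. So the threshold $\gamma\ge\alpha/(\beta+1)$ of Theorem 1 cannot be lowered in general, whatever the estimator.

If $\phi_x(h)\asymp h^D$, then
$$\rho_n\asymp\Big(\frac{\log n}n\Big)^{1/(2+1/\beta+D^*)},\qquad D^*=\max\Big\{\frac D\alpha,\frac{D-\alpha\theta}{\gamma+\alpha\theta}\Big\}.$$
To see this, maximize $ah^{-D}$ subject to the first entry being at least $\lambda\in(0,1]$. The constraint $h^\alpha\ge\lambda$ gives $\lambda^{-D/\alpha}$. The other constraint leaves the piecewise power $\min\{1,(h^{\alpha+\gamma}/\lambda)^\beta\}h^{-D}$ on $h\ge\lambda^{1/(\gamma+\alpha\theta)}$. This is largest at the left endpoint or at the break point. The overall maximum is $\lambda^{-D^*}$, and one solves $\lambda^{2+1/\beta}=\lambda^{-D^*}\log n/n$.

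***Proof of Theorem 2.*** (i) We may take $n$ large, and we work on $\bigcap_{h\in\mathcal D_n}\Omega_h$. By Lemma 3(ii), either $a\asymp\widehat a$, or both are at most $Ce$. In both cases $E(a;h,b)\asymp E(\widehat a;h,b)$. Hence (3) gives
$$|\widehat f(y)-f^x(y)|\le C\min_{h,b}E(a;h,b).$$
Let $V=N$, or $V=n\phi_x$ under (H.4). In both cases $u\le C\log n/V$ on $\mathcal D_n$. Put $\rho=R_n(V)$. Taking $h=a=1$ shows that $\rho\ge n^{-\beta/(2\beta+1)}$. It remains to find a pair with $E\le C\rho$. If $\rho\ge1/2$, the pair $(1,1/2)$ will do.

Otherwise, take $b\in\mathcal D_n$ with $\rho^{1/\beta}/4<b\le\rho^{1/\beta}/2$. This fixes $a$. Put $a'=\min(1,\max(a,2\rho))$ and
$$B_0(h)=\max\big\{h^\alpha,\ h^\gamma\min(h^{\alpha\theta},h^\alpha a'^{-1/\beta})\big\}.$$
By continuity, $B_0(h_0)=2\rho$ for some $h_0\in(0,1)$. At the pair $(h_0,\max(a',h_0^{\alpha\theta}))$, the first entry in the definition of $R_n$ equals $2\rho$. The second entry is therefore at most $\rho$, so
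$$\log n/V(h_0)\le\rho^{2+1/\beta}/a'.$$
Since $h_0^{\alpha\theta}\ge2\rho$, for large $n$ there is $h\in\mathcal D_n\cap[h_0,2h_0]$. For this $h$ we have $v\le C\rho^2/a'\le C\rho$. Also $\sqrt{av}\le C\rho$, because $a\le La'$. Finally $h^\alpha\le C\rho$ and $\Delta(a,h)\le\max(2\rho,B_0(h))\le C\rho$.

(ii) Let $P(f,\bar G)$ be the law of $(T,\delta)$ when $Y$ and $C$ are independent, with density $f$ and survival function $\bar G$. The next lemma shows that a small unobserved heterogeneity can hide a larger change of the density.

**Lemma 4.** *There are $L_0=L_0(\beta,\tau)\ge1$ and $\kappa=\kappa(\beta,\tau,\omega)\in(0,1)$ with the following property. For $0<\lambda\le a\le1$, there exist densities $f_0,f_1\in\mathcal H(\beta,L_0)$, a survival function $\bar G_0\ge\omega$ and an interval $W_0\subset[0,\tau]$ such that:*

(i) *$f_0=f_1$ outside $W_0$, $\max|f_1-f_0|=\kappa\lambda$, and*
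$$\mathrm{KL}\big(P(f_1,\bar G_0),P(f_0,\bar G_0)\big)\le\lambda^{2+1/\beta}/(2a).$$

(ii) *Suppose that $h^{\alpha\theta}\le a$ and $\lambda\le h^{\alpha+\gamma}a^{-1/\beta}$. Let $\zeta$ be a centered variable in $[-1,1]$ with $\mathbb E\zeta^2\ge1/9$. Then there are densities $f_{[\xi]}\in\mathcal H(\beta,L_0)$ and survival functions $\bar G_{[\xi]}\ge\omega$, for $\xi\in[-1,1]$, such that $f_{[0]}=f_1$, $f_{[\xi]}=f_1$ on $W_0$, and*
$$\sup_I|f_{[\xi]}-f_{[\xi']}|\le\tfrac12L_0h^\alpha|\xi-\xi'|,\qquad|\bar G_{[\xi]}-\bar G_0|\le h^\gamma,$$
$$\mathbb E\,P(f_{[\zeta]},\bar G_{[\zeta]})=P(f_0,\bar G_0).$$

Choose $(h,a)$ at which the minimum in the definition of $\rho_n$ takes a value $\lambda\ge\rho_n/2$. Then $\lambda\le a$. Let $P_0$ be the law of the sample when $(f_0,\bar G_0)$ is used at every $z$. Let $P_1$ be its law when $(f_1,\bar G_0)$ is used in $B(x,h)$ and $(f_0,\bar G_0)$ outside. Then
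$$\mathrm{KL}(P_1,P_0)\le n\phi_x(h)\lambda^{2+1/\beta}/(2a)\le\tfrac12\log n.$$
The Bretagnolle–Huber inequality [17, Chapter 2] states that $P_0(A)+P_1(A^c)\ge\frac12e^{-\mathrm{KL}(P_1,P_0)}$ for every event $A$. Here the right side is at least $\frac12n^{-1/2}$.

If $\lambda\le h^\alpha$, the model defining $P_1$ satisfies (H.2) and (H.3). Otherwise Lemma 4(ii) applies, with $\zeta$ a uniform sign. Partition $\mathcal F$ into countably many Borel cells of small diameter and give the cells independent uniform signs. Use $(f_1,\bar G_0)$ in $B(x,h)$, and outside it use $(f_{[\pm1]},\bar G_{[\pm1]})$ according to the sign of the cell. Every model so obtained satisfies (H.2) and (H.3).

When the $X_i$ lie in distinct cells, the mixture of these models gives the responses the same conditional law as $P_1$. Since $d(X_i,X_j)>0$, for fine enough cells the mixture is within $n^{-1/2}/10$ of $P_1$ in total variation.

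In both cases, take $A=\{\|\check f-f_0\|_\tau\ge\kappa\lambda/2\}$. On $A^c$ we have $\|\check f-f_1\|_\tau\ge\kappa\lambda/2$, and the claim follows. □

### 3.3. The optimal rate for Gaussian curves

We return to the setting of Section 2.2, and write $z_j$ for the coordinates of $z$ in the eigenbasis of $\mu$. Constants may now also depend on $\mu$ and $x$.

**(A.1)** $\sup_m m^{-1}\sum_{j\le m}x_j^2/\sigma_j^2<\infty$.

**(A.2)** Almost surely, $c_0\,\mu\le n^{-1}\sum_{i\le n}\mathbb P(X_i\in\cdot\mid\mathfrak F_{i-1})\le c_0^{-1}\mu$.

**(A.3)** $\alpha\le1$, every $f^z$ is in $\mathcal H(\beta,L)$, and $\sup_I|f^z-f^{z'}|\le L\|z-z'\|^\alpha$ for all $z,z'$.

Condition (A.1) holds on the Cameron–Martin space and, by the law of large numbers, for $\mu$-almost every $x$. Hypothesis (H.3)(ii) is not assumed.

**Theorem 3.** *Assume* (A.1) *and put*
$$r_n=(\log n)^{-\alpha(p-1/2)}+(\log n)^{-\alpha(p+1/2)\beta/(\beta+1)}.$$

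(i) *Assume* (H.1), (H.3)(i), (A.2) *and* (A.3)*. Take $m=\lceil c_1\log n\rceil$ in* (2)*, with $c_1=c_1(\mu,x,\alpha,\beta,L,\tau)>0$ small enough. Then*
$$\mathbb P\big(\|\widetilde f-f^x\|_\tau>Cr_n\big)\le Cn^{-2}.$$

(ii) *Let the $X_i$ be i.i.d. with law $\mu$, and let $\alpha\le1$ and $L\ge L_0$. For large $n$, every estimator $\check f$ satisfies*
$$\sup\mathbb P\big(\|\check f-f^x\|_\tau\ge cr_n\big)\ge\tfrac14,$$
*where the supremum is over the simple models satisfying* (H.3)(i) *and* (A.3).

**Remark 3.** Lemma 5(i) below, Markov's inequality and $\mu\ge Z_m\nu$ give $-\log\mu(B(x,h))\asymp h^{-1/(p-1/2)}$. The best rate allowed by (1) is therefore $h_n^\alpha$, with $h_n=(\log n)^{1/2-p}$, while
$$r_n=h_n^\alpha+(h_n/\log n)^{\alpha\theta}.$$
The two have the same order exactly when $\beta\ge p-1/2$. Brownian motion in $L^2[0,1]$ corresponds to $p=1$.

If smoothness is assumed at $x$ only, then (5) with $\gamma=0$ gives the strictly slower rate $h_n^{\alpha\theta}$. Smoothness away from $x$ thus improves the rate at $x$. We do not determine the rate under (A.3) when $\beta<p-1/2$ and the censoring has some positive smoothness.

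***Proof of Theorem 3.*** We need three more lemmas.

**Lemma 5.** *Under* (A.1)*, the following hold for every $m\ge1$.*

(i) *$Z_m\ge e^{-Cm}$, $\int\|z-x\|^2d\nu\le Cm^{1-2p}$, and $\mu(B(x,\sigma_m\sqrt m/5))\le e^{-m}$.*

(ii) *There are a grid $\mathcal T$ of mesh at most $\varepsilon_m$ and candidates $g_1,\dots,g_M$, with $\log(M|\mathcal T|)\le e^{Cm}$, such that every family satisfying* (A.3) *obeys*
$$\min_k\int\!\!\int_I|f^z-g_k^z|\,dt\,\nu(dz)\le C\varepsilon_m.$$

**Lemma 6.** *Assume* (H.1) *and* (H.3)(i)*. Fix an index $*$ and put $e(z)=\int_I|f^z-g_*^z|$. Then $|\Psi_{klt}|\le2$ and, with the tests evaluated at $(X_i,T_i,\delta_i)$,*
$$\mathbb E(\Psi_{*lt}\mid\mathcal G_{i-1})\le2e(X_i),\qquad\mathbb E(\Psi_{k*t}\mid\mathcal G_{i-1})\ge\frac\omega2\big|S_k^{X_i}(t)-S_*^{X_i}(t)\big|-2e(X_i).$$

**Lemma 7.** *Let the $X_i$ be i.i.d. with law $\mu$. There are $\ell_n\asymp(\log n)^{-p-1/2}$ and a random function $\zeta:\mathcal F\to[-1,1]$, independent of the covariates, such that:*

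(i) *$|\zeta(z)-\zeta(z')|\le2\|z-z'\|/\ell_n$ for all $z,z'$.*

(ii) *For $(X_1,\dots,X_n)$ outside a set of probability at most $2/n$, the $\zeta(X_i)$ are conditionally i.i.d., with a fixed centered law of variance at least $1/9$.*

(i) Let $*$ attain the minimum in Lemma 5(ii), and put
$$D_{klt}=\frac1{nZ_m}\sum_{i\le n}K(X_i)\Psi_{klt}(X_i,T_i,\delta_i).$$
Apply Azuma's inequality with a union bound over the $M^2|\mathcal T|$ triples. With probability at least $1-n^{-2}$, every $D_{klt}$ differs from its $(\mathfrak F_i)$-compensator by at most
$$\frac C{Z_m}\sqrt{\frac{\log(M|\mathcal T|)+\log n}n}\le Cn^{-1/4}\le C\varepsilon_m,$$
provided $c_1$ is small enough. On this event, Lemma 6 and (A.2) give, for all $k,l,t$,
$$D_{*lt}\le C\varepsilon_m,\qquad D_{k*t}\ge\frac{c_0\omega}2\int|S_k^z(t)-S_*^z(t)|\,\nu(dz)-C\varepsilon_m .$$
By the definition of $\widehat k$, we have $D_{\widehat k*t}\le\max_{l,t'}D_{*lt'}\le C\varepsilon_m$. Moreover $|S_*^z-S^z|\le e(z)$, and all these survival functions are $L$-Lipschitz on $I$. Therefore
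$$\sup_{t\in I}\int|S_{\widehat k}^z(t)-S^z(t)|\,\nu(dz)\le C\varepsilon_m .$$

By integration by parts, replacing $g^z_{\widehat k}$ with $f^z$ in (2) costs at most $C\varepsilon_m/b$. By (A.3) and Lemma 5(i), replacing $f^z$ with $f^x$ costs at most $Cm^{-\alpha(p-1/2)}$. The remaining smoothing error is at most $Cb^\beta$. Since $\varepsilon_m/b\asymp b^\beta\asymp\varepsilon_m^\theta$, the total is at most $Cr_n$.

(ii) We compare the model that uses $(f_0,\bar G_0)$ everywhere with two alternatives, one for each term of $r_n$.

First take $m=\lceil3\log n\rceil$ and $h=\sigma_m\sqrt m/5\asymp h_n$. Apply Lemma 4(i) with $a=1$ and $\lambda=h^\alpha$. The model with censoring $\bar G_0$ and densities
$$f^z=f_0+(1-\|z-x\|/h)_+(f_1-f_0)$$
satisfies (A.3). It differs from the first model only in $B(x,h)$. By Lemma 5(i), the two sample laws are within $n^{-2}$ in total variation, whereas the targets are $\kappa h^\alpha$ apart.

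Next apply Lemma 4(ii) with $\gamma=0$, $h=\ell_n$, $a=\lambda=\ell_n^{\alpha\theta}$ and the law in Lemma 7(ii). Consider the random model $(f_{[\zeta(z)]},\bar G_{[\zeta(z)]})$. Each realization satisfies (H.3)(i), and it satisfies (A.3) because
$$\sup_I|f_{[\zeta(z)]}-f_{[\zeta(z')]}|\le L_0\ell_n^\alpha\min(1,\|z-z'\|/\ell_n)\le L_0\|z-z'\|^\alpha .$$
By Lemmas 7(ii) and 4(ii), the mixed sample law is within $2/n$ of the law under $(f_0,\bar G_0)$. On $W_0$ the target equals $f_1$ for every realization, so the targets are $\kappa\ell_n^{\alpha\theta}$ apart there.

In each comparison, any estimator errs by at least half the separation, under one of the models, with probability at least $(1-2/n)/2\ge1/4$. Choosing the comparison with the larger separation completes the proof. □

## 4. Appendix

**4.1. Proof of Lemma 1.** Let $A_i\in\mathfrak F_i$, and put $\Sigma=\sum_{i\le n}\mathbf 1_{A_i}$ and $V=\sum_{i\le n}\mathbb P(A_i\mid\mathcal G_{i-1})$. Successive conditioning gives $\mathbb E\exp(\vartheta\Sigma-(e^\vartheta-1)V)\le1$, and $e^\vartheta-1-\vartheta\le\vartheta^2$ for $|\vartheta|\le1$. Apply Markov's inequality with $\vartheta=\pm2^{-j}$, $0\le j\le n$, and put $\ell=10\log n$. With probability at least $1-4n^{-9}$,
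$$|\Sigma-V|\le\min_j\big(2^{-j}V+2^j\ell\big)\le3\sqrt{V\ell}+2\ell.\tag{6}$$
The same holds with $\mathfrak F_{i-1}$ in place of $\mathcal G_{i-1}$.

For (i), take $A_i=\{X_i\in B(x,h),\ \delta_i=1,\ T_i\in A\}$. Then $\Sigma=N\widehat Q(A)$ and, by (H.1), $V=NQ(A)$. Apply (6) to the $O(n^2)$ intervals with endpoints in a grid of mesh at most $1/n$. Since $q\le2L$ and $u\ge1/n$, inner and outer approximation give $|\widehat Q-Q|\le C(\sqrt{uQ}+u)$ on all intervals. This implies
$$Q\le2\widehat Q+Cu,\qquad\widehat Q\le2Q+Cu,\tag{7}$$
and (i) follows.

For (ii), take $A_i=\{X_i\in B(x,h),\ T_i\ge t\}$, and let $\mathcal Z$ be the set of $t\in I$ at which (6) fails. By Fubini's theorem, its expected Lebesgue measure is at most $Cn^{-9}$. Markov's inequality gives the claim.

For (iii), take $A_i=\{X_i\in B(x,h)\}$ and condition on $\mathfrak F_{i-1}$. Then (6) yields $c_0n\phi_x(h)\le V\le C\max(N,\log n)=C\log n/u$.

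Finally, the $Y_i$ are almost surely distinct, because each has a density given the past. □

**4.2. Proof of Lemma 2.** Put $s=\bar S(t)$. Since $0\le\widehat w\Gamma\le1/\omega$, we may assume $s\ge A_1u$ for a large constant $A_1$. We have $\omega\bar S\le H\le\bar S$. By Lemma 1(ii),
$$\widehat H\ge H/2\quad\text{and}\quad|\widehat H-H|\le C\sqrt{uH}\qquad\text{on }[0,t]\setminus\mathcal Z.$$
In particular $\widehat H\ge\widehat H(t)\ge\omega s/2$ on $[0,t]$, and $N\widehat H(t)\ge2$.

Let $\widehat\Lambda=\int_{[0,t)}d\widehat Q/\widehat H$. Since $\int_0^t\bar f/\bar S=-\log s$, we have, at the point $t$,
$$\log\frac{\widehat S\,\Gamma}{\widehat H}=\big(\log\widehat S+\widehat\Lambda\big)-\Big(\widehat\Lambda-\int_0^t\frac qH\Big)+\log\frac H{\widehat H}-\int_0^t\Big(\frac qH-\frac{\bar f}{\bar S}\Big)+\log\frac{\Gamma\bar S}H.\tag{8}$$

*The first three terms.* The uncensored times are distinct, so their risk sets have distinct sizes. The first term is thus bounded by $\sum_{j\ge N\widehat H(t)}j^{-2}\le Cu/s$. The third is bounded by $C\sqrt{u/s}$.

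For the second term, let $A_\xi=\{r\in[0,t):\widehat H(r)<1/\xi\}$. This set is an interval, it is empty for $\xi\ge2/(\omega s)$, and $\widehat Q(A_\xi)\le1/\xi$. By Lemma 1(i),
$$\Big|\int_{[0,t)}\frac{d(\widehat Q-Q)}{\widehat H}\Big|=\Big|\int_0^\infty(\widehat Q-Q)(A_\xi)\,d\xi\Big|\le C\int_0^{2/(\omega s)}\Big(\sqrt{u/\xi}+u\Big)d\xi\le C\sqrt{u/s}.$$
Treating $\mathcal Z$ separately and using $q\le\bar f=-\bar S'$, we also have
$$\int_0^tq\,\Big|\frac1{\widehat H}-\frac1H\Big|\le C\sqrt u\int_0^t\bar f\,\bar S^{-3/2}+\frac C{ns}\le C\sqrt{u/s}.$$

*The last two terms.* The differences $H-\Gamma\bar S$ and $q-\Gamma\bar f$ are covariances under $\langle\cdot\rangle$. By (H.3), $|\bar G_i-\Gamma|\le2L\eta$. By (H.2) and nonnegativity,
$$\langle|S^{X_i}-\bar S|\rangle\le C\min(\varepsilon,\bar S),\qquad\langle|f^{X_i}-\bar f|\rangle\le C\min(\varepsilon,\bar f).$$
Hence $|H-\Gamma\bar S|\le C\eta\min(\varepsilon,\bar S)$ and $|q-\Gamma\bar f|\le C\eta\min(\varepsilon,\bar f)$. As $\Gamma\bar S/H\in[\omega,1/\omega]$, the last term of (8) is bounded by $C\eta\min(1,\varepsilon/s)$. Furthermore,
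$$\Big|\frac qH-\frac{\bar f}{\bar S}\Big|\le C\eta\Big(\frac{\min(\varepsilon,\bar f)}{\bar S}+\frac{\bar f\min(\varepsilon,\bar S)}{\bar S^2}\Big).$$
If $s\ge\varepsilon$, the bracket integrates over $[0,t]$ to at most $(\tau+2)\varepsilon/s$. If $s<\varepsilon$, it integrates to at most $\tau+2$ over $\{\bar S\ge\varepsilon\}$ and to at most $2\log(\varepsilon/s)$ over the rest. Both bounds are at most $C\log(1+\varepsilon/s)$.

Thus (8) is bounded by the right side of the lemma. Truncation at $1/\omega\ge1/\Gamma$ can only bring $\widehat S/\widehat H$ closer to $1/\Gamma$. Since $\widehat w\Gamma\le1/\omega$, we have $|\widehat w\Gamma-1|\le\omega^{-1}|\log(\widehat w\Gamma)|$, and the lemma follows. □

**4.3. Proof of Lemma 3.** Let $P$ be the Taylor polynomial of $f^x$ at $y$ of degree $\lceil\beta\rceil-1$, and let $b\le r\le1/2$. On $[y,y+2r]\subset I$ we have $|f^x-P|\le Cr^\beta$, and hence $|P|\le\bar f+L\varepsilon+Cr^\beta$. By equivalence of norms on polynomials of fixed degree,
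$$\max_{[y,y+r]}|P|\le\frac Cr\int_{y+r}^{y+2r}|P|.$$
So $a\le C(r^\beta+\varepsilon+s/r)$, where $s=\bar S(y+b)$. The choice $r=\max(b,\frac12s^{1/(\beta+1)})$ gives (i).

Part (ii) is immediate if $u=1$. Otherwise, the same argument on $W$ gives $a\le C(b^\beta+\varepsilon+b^{-1}\int_W\bar f)$. Combine this with $\omega\int_W\bar f\le Q(W)\le b(a+L\varepsilon)$ and (7). □

**4.4. Proof of Lemma 4.** Fix the following functions:

- a smooth density $\pi_0$ supported in $(0,\tau/4)$, and a density $\pi_\infty$ supported in $[\tau+2,\tau+3]$;
- a smooth $\chi$ with values in $[0,1]$, supported in $[-1,2]$ and equal to one on $[0,1]$;
- a smooth $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $\max|\varphi|=1$.

Put $\kappa_0=1/(2\tau+2)$, $s=\kappa_0a^{1/\theta}$, $w=\tau a^{1/\beta}/4$, $b=\tau\lambda^{1/\beta}/4$ and $W_0=[\tau/2,\tau/2+b]$. Define
$$f_0(t)=m_0\pi_0(t)+\kappa_0a\,\chi\Big(\frac{t-\tau/2}w\Big)+s\,\pi_\infty(t),\qquad f_1(t)=f_0(t)+\kappa\lambda\,\varphi\Big(\frac{t-\tau/2}b\Big),$$
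where $m_0$ makes the total mass one. The last two terms of $f_0$ have total mass at most $(\tau+1)s\le1/2$, so $m_0\ge1/2\ge s$.

Let $S_0,S_1$ be the survival functions of $f_0,f_1$. On $W_0$ we have $f_0=\kappa_0a$ and $S_0\le(\tau+1)s$. For $\kappa\le\kappa_0/2$, $f_1$ is a density, and $S_1=S_0$ outside $W_0$. By the choice of $w$ and $b$, the Hölder norms of $f_0$ and $f_1$ are bounded in terms of $\beta$ and $\tau$.

Let $\bar G_0$ equal $1$ before $W_0$, $\omega^{(t-\tau/2)/b}$ on $W_0$, and $\omega$ afterwards. The divergence in (i) is at most $\int(f_1-f_0)^2/f_0\le\kappa^2\lambda^2b/(\kappa_0a)$. This proves (i) for small $\kappa$.

For (ii), put $e=\kappa_0h^\alpha\le s$. Let $r=f_1/f_0$ on $W_0$ and $r=1$ elsewhere. Define
$$k=\frac{S_0r-S_1}{e\,\mathbb E\zeta^2},\qquad f_{[\xi]}=f_1+\xi e(\pi_\infty-\pi_0),\qquad\bar G_{[\xi]}=\frac{\bar G_0}r(1+\xi k).$$
Since $e\le s\le m_0$, each $f_{[\xi]}$ is a density, and it has the stated properties if $L_0$ is large enough. Its survival function $S_{[\xi]}$ equals $S_1+\xi e$ on $W_0$.

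The functions $r-1$ and $k$ are smooth and vanish outside $W_0$. Write $S_0r-S_1=S_0(r-1)+(S_0-S_1)$. The two assumptions of (ii) give
$$|r-1|+b|r'|\le\frac{C\kappa\lambda}a\le C\kappa h^\gamma,\qquad|k|+b|k'|\le\frac{C\kappa\lambda a^{1/\beta}}{h^\alpha}\le C\kappa h^\gamma,$$
where $C$ does not depend on $\kappa$. On $W_0$, the derivative of $\log\bar G_{[\xi]}$ is therefore at most $(\log\omega+C\kappa)/b$, which is negative for small $\kappa$. Since $\bar G_{[\xi]}$ is continuous and agrees with $\bar G_0$ outside $W_0$, it is a survival function bounded below by $\omega$. For small $\kappa$ it also satisfies $|\bar G_{[\xi]}-\bar G_0|\le h^\gamma$.

The law $P(f,\bar G)$ is determined linearly by the sub-density $f\bar G$ of the uncensored times and by the at-risk function $S\bar G$. Outside $W_0$, the averages of these two functions over $\zeta$ are $f_0\bar G_0$ and $S_0\bar G_0$, because $\mathbb E\zeta=0$. On $W_0$,
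$$\mathbb E\,f_{[\zeta]}\bar G_{[\zeta]}=\frac{f_1\bar G_0}r=f_0\bar G_0,\qquad\mathbb E\,S_{[\zeta]}\bar G_{[\zeta]}=\frac{\bar G_0}r\big(S_1+ek\,\mathbb E\zeta^2\big)=S_0\bar G_0 .$$
□

**4.5. Proof of Lemma 5.** (i) Under $\nu$, the coordinates are independent Gaussian variables, with means $x_j\sigma_j^2/(\sigma_j^2+\sigma_m^2)$ and variances $s_j^2=\sigma_j^2\sigma_m^2/(\sigma_j^2+\sigma_m^2)\le\sigma_j^2$. Put $A_m=\sum_j(\sigma_j^2+x_j^2)/(\sigma_j^2+\sigma_m^2)$. Gaussian integration gives
$$-2\log Z_m\le\sum_j\log(1+\sigma_j^2/\sigma_m^2)+A_m,\qquad\int\|z-x\|^2d\nu\le\sigma_m^2A_m .$$
The sum of logarithms is at most $m\int_0^\infty\log(1+Ct^{-2p})dt\le Cm$. By (A.1), the indices $j\le m$ contribute at most $Cm$ to $A_m$, and the block $2^km<j\le2^{k+1}m$ contributes at most $C2^{k(1-2p)}m$. So $A_m\le Cm$, which proves the first two bounds.

A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}R^m$. Hence, for a standard Gaussian vector $\mathbf N$ in $\mathbb R^m$,
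$$\sup_{\mathbf u}\mathbb P\big(|\mathbf N-\mathbf u|\le\sqrt m/5\big)\le(e/25)^{m/2}\le e^{-m}.\tag{9}$$
The map $\mathbf u(z)=(z_j/\sigma_j)_{j\le m}$ is $\sigma_m^{-1}$-Lipschitz and sends $\mu$ to the law of $\mathbf N$. This gives the third bound.

(ii) Put $r=m^{-p-1/2}$, so that $\varepsilon_m=r^\alpha$. Consider the orthonormal Hermite basis of $L^2(\nu)$, indexed by finitely supported sequences $\mathbf k$ of nonnegative integers. Let $\mathcal V$ be the span of the elements with $\sum_jk_jj^{2p}\le m^{2p+1}$. Then
$$\dim\mathcal V\le\sum_{\mathbf k}\exp\Big(m-\sum_jk_j(j/m)^{2p}\Big)=e^m\prod_j\big(1-e^{-(j/m)^{2p}}\big)^{-1}\le e^{Cm},$$
because $t\mapsto-\log(1-e^{-t^{2p}})$ is decreasing and integrable on $(0,\infty)$.

If a function is $\Lambda$-Lipschitz, its Hermite coefficients satisfy
$$\sum_{\mathbf k}c_{\mathbf k}^2\sum_jk_js_j^{-2}\le\Lambda^2.$$
For finitely many coordinates, this follows from Gaussian integration by parts and Bessel's inequality applied to the partial derivatives. The general case follows by conditioning on the first coordinates, which preserves the Lipschitz constant, and passing to the limit. Since $s_j^{-2}\ge cj^{2p}$, the function is within $C\Lambda r$ of $\mathcal V$ in $L^2(\nu)$.

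Now let $F:\mathcal F\to[0,L]$ be $\alpha$-Hölder with constant $L$, and put
$$F_r(z)=\inf_{z'}\{F(z')+Lr^{\alpha-1}\|z-z'\|\}.$$
This function is nonnegative and $Lr^{\alpha-1}$-Lipschitz. It satisfies $F-Lr^\alpha\le F_r\le F$, because $t^\alpha\le r^\alpha+r^{\alpha-1}t$. So $F$ is within $C\varepsilon_m$ of the ball of radius $L$ in $\mathcal V$. Take an $\varepsilon_m$-net of this ball with at most $(1+2L/\varepsilon_m)^{\dim\mathcal V}$ elements, and truncate its elements to $[0,L]$. The resulting set $\mathcal N$ approximates every such $F$ within $C\varepsilon_m$ in $L^2(\nu)$.

Let $\mathcal T$ be a regular grid of $I$ with mesh at most $\varepsilon_m^{1/\min(\beta,1)}$ and polynomially many points in $m$. To form a candidate, choose one element of $\mathcal N$ for each cell of $\mathcal T$, and divide the resulting function $g^z(t)$ by $\max(1,\int_Ig^z)$. Then $\log(M|\mathcal T|)\le e^{Cm}$.

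On each cell, $f^z$ varies by at most $L\varepsilon_m$. Approximating $z\mapsto f^z(t)$ at the left endpoint of each cell therefore gives the required bound before the division. The division at most doubles the error, since $(\int_Ig^z-1)_+\le\int_I|g^z-f^z|$. □

**4.6. Proof of Lemma 6.** If $U(t)=0$, the test vanishes and $S_k(t)=S_l(t)=0$, so there is nothing to prove. Otherwise, since $U$ is nonincreasing and $g_k\le-U'$,
$$|\psi|S_k\le1,\qquad\int_0^t|\psi|g_k\le U(t)\int_0^t\frac{-U'}{U^2}\le1.\tag{10}$$
Hence $|\Psi_{klt}|\le2$. By (H.1), with $f=f^{X_i}$ and $S=S^{X_i}$,
$$\mathbb E(\Psi_{klt}\mid\mathcal G_{i-1})=\int_0^t\psi\,\bar G_i\,(S_kf-g_kS).$$
By (10), replacing $(f,S)$ with $(g_*,S_*)$ changes this integral by at most $\int_I|f-g_*|+\sup_I|S-S_*|\le2e(X_i)$.

If $k=*$, the new integral is zero. If $l=*$, use $(S_k/U)'=(S_kg_*-g_kS_*)/U^2$ and $S_k(0)/U(0)=1/2$. The new integral is then at least
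$$\omega\,U(t)\int_0^t\big|(S_k/U)'\big|\ge\omega\,U(t)\Big|\frac{S_k(t)}{U(t)}-\frac12\Big|=\frac\omega2|S_k(t)-S_*(t)|.$$
□

**4.7. Proof of Lemma 7.** Take $m=\lceil3\log n\rceil$, $R=\sqrt m/20$, $t=R/m$ and $\ell_n=\sigma_mt$. Let $\mathbf u(z)$ be as in Section 4.5, and put $\mathbf u_i=\mathbf u(X_i)$. By (9), with probability at least $1-1/n$ the $\mathbf u_i$ are at mutual distance greater than $4R$. Choose $R_0$ so that they all lie in $B(0,R_0)$ with probability at least $1-1/n$. The exceptional set in (ii) is the set where one of these two events fails.

Let $\mathbf c_1,\mathbf c_2,\dots$ be i.i.d. uniform in $B(0,R_0+2R)\subset\mathbb R^m$, with independent uniform signs $\xi_k$. Put
$$A_k=B(\mathbf c_k,R)\setminus\bigcup_{l<k}B(\mathbf c_l,R),\qquad\zeta(z)=\sum_k\xi_k\min\Big\{1,\frac{\operatorname{dist}(\mathbf u(z),A_k^c)}t\Big\}.$$
Each summand is $1/\ell_n$-Lipschitz, and at each $z$ at most one summand is nonzero. This proves (i).

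The value $\zeta(X_i)$ is a fixed function of the ordered sequence of pairs $(\mathbf c_k-\mathbf u_i,\xi_k)$ for which $\mathbf c_k\in B(\mathbf u_i,R+t)$. Outside the exceptional set, these $n$ balls are disjoint and contained in $B(0,R_0+2R)$. The $n$ sequences are therefore i.i.d., with a law that does not depend on the covariates.

The law of $\zeta(X_i)$ is symmetric. Moreover $|\zeta(X_i)|=1$ when the first center falling in $B(\mathbf u_i,R+t)$ lies in $B(\mathbf u_i,R-t)$. This has probability $((m-1)/(m+1))^m\ge1/9$, which proves (ii). □
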